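\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cA}{{\cal A}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{A Short Proof of the Optimality of Sparse Likelihood Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a change occurs in a few of many long data streams, it can be detected only if it persists for long enough. Hu, Huang, Chen and Chan found the critical duration, with its exact constant, for normal and Poisson data, and proved that their sparse likelihood algorithm attains it. Their proof treats each distribution and each range of sparsity separately. We give a shorter proof that rests on one quantity, the moment of order $\omega \in [1,2]$ of the likelihood ratio of a single stream. If this moment is small for some $\omega$, the von Bahr--Esseen inequality shows that every test fails. If it is large for all $\omega$, a change of measure at the least favorable $\omega$ shows that the algorithm succeeds. The two distributions are handled together, without truncated moments, normal tail estimates or Stirling's formula. All five theorems of the original paper are recovered, and below the boundary the minimax sum of error probabilities is shown to tend to one.
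\end{abstract}

\section{Introduction}

Suppose that $N$ independent sequences are observed at $T$ time points. At an unknown time, $V$ of them change in mean, and no other change occurs within distance $h$. The question is how large $h$ has to be for the change to be detectable when $V$ is much smaller than $N$.

The question goes back to sparse normal mixtures. Ingster \cite{Ing97} found their detection boundary, and Donoho and Jin \cite{DJ04} showed that higher criticism attains it. Chan and Walther \cite{CW15} extended the boundary to aligned signals in long sequences with a known baseline; see also Chan and Chen \cite{CC17}. General sparse mixtures were treated by Cai and Wu \cite{CW14} through the Hellinger distance and by Kotekal \cite{Kot21} through large deviations. Enikeeva and Harchaoui \cite{EH19} and Liu, Gao and Samworth \cite{LGS21} studied minimax testing for a single normal change-point.

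Hu, Huang, Chen and Chan \cite{HHCC} allowed unknown baselines and any number of change-points. Their main result is that a scan of sparse likelihood scores attains the exact detection boundary for both normal and Poisson data. For each distribution they prove a lower and an upper bound in three ranges of sparsity. The lower bounds divide the sequences into as many as four groups, which are estimated separately. The upper bounds couple the p-values with uniform variables, bound truncated second and fourth moments of the score, and count small p-values using normal tail estimates or Stirling's formula. We know of no other proof of their result.

Our proof starts from the observation that the normal and Poisson constants have the same expression in terms of the logarithmic moment $\psi(\omega)$ of a likelihood ratio. For the lower bound we apply one moment inequality twice, across sequences and then across time. For the upper bound we apply Markov's inequality to the reciprocal of the sparse likelihood. Sequences without signal then require one elementary integral. Sequences with signal require one change of measure, which also bounds their p-values. The first-order condition for the optimal $\omega$ takes the place of the case analysis in the sparsity exponent. The only distinction left is between the two regimes that appear in the statements of the theorems.

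Several ingredients are borrowed. The Type I error bound and the least favorable configurations, including the Poisson baseline $g_r(\omega)$, are from \cite{HHCC}. That paper also uses a fractional moment, after truncation, in one case of its Poisson lower bound. Moments of order between one and two were used to control averages of likelihood ratios by D\"umbgen and Spokoiny \cite{DS01} and D\"umbgen and Walther \cite[Lemma 7.4]{DW08}. The moment inequality is that of von Bahr and Esseen \cite{BE65}. The change of measure is the classical exponential tilting of large deviation theory, cf.\ Chernoff \cite{Che52}. Tomamichel and Hayashi \cite{TH18} describe the general role of R\'enyi divergences in the error exponents of composite tests.

Section 2 recalls the score and its optimality for sparse mixtures. Section 3 describes the change-point test. Section 4 states the main theorems and puts their constants in a common form. The proofs are in the appendices. Theorems are numbered as in \cite{HHCC}, and no result of that paper is assumed.

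\subsection{Notations}

Limits are as $N \to \infty$ unless stated otherwise, and $a_N \sim b_N$ means $a_N/b_N \to 1$. The standard normal distribution function is $\Phi$. For random variables $U$ and $U'$, we write $U \preceq U'$ if $P(U \le x) \ge P(U' \le x)$ for all $x$. In that case $E\varphi(U) \le E\varphi(U')$ for bounded increasing $\varphi$.

\section{Sparse mixture detection}

\subsection{Sparse likelihood}

Given $\lambda_1 \ge 0$ and $\lambda_2>0$, put
$$A = \tfrac{\lambda_1 \log N}{N}, \qquad B = \tfrac{\lambda_2}{\sqrt{N \log N}}, \qquad C = 1-\tfrac{A}{2}-2B.$$
The sparse likelihood score of p-values $\bp=(p^1,\ldots,p^N)$ is $\ell_N(\bp)=\sum_{n=1}^N \ell_N(p^n)$, where
\begin{equation} \label{score}
e^{\ell_N(p)} = C+\frac{A}{p(2-\log p)^2}+\frac{B}{\sqrt{p}}.
\end{equation}
We always have $A,B \to 0$, and we take $N$ so large that $C \ge \frac12$. The right side of (\ref{score}) integrates to one over $(0,1)$. For independent uniform p-values, Markov's inequality therefore gives
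\begin{equation} \label{markov}
P(\ell_N(\bp) \ge x) \le e^{-x}.
\end{equation}

\subsection{Optimal detection}

For $0 \le \zeta<1$ let
$$\rho_Z(\beta,\zeta) = \begin{cases}
\beta-\frac{1-\zeta}{2} & \text{if } \frac{1-\zeta}{2}<\beta \le \frac{3(1-\zeta)}{4}, \\
(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2 & \text{if } \frac{3(1-\zeta)}{4}<\beta<1-\zeta.
\end{cases}$$
The Ingster--Donoho--Jin boundary is the case $\zeta=0$.

\begin{thm} \label{thm1}
Fix $\lambda_1 \ge 0$, $\lambda_2>0$, $\frac12<\beta<1$ and $\nu>\rho_Z(\beta,0)$. Let $Z^1,\ldots,Z^N$ be i.i.d., with law ${\rm N}(0,1)$ under $H_0$ and
$$(1-N^{-\beta}) {\rm N}(0,1)+N^{-\beta} {\rm N}(\sqrt{2\nu \log N},1)$$
under $H_1$. Let $p^n=\Phi(-Z^n)$. If $c_N \to \infty$ and $c_N=N^{o(1)}$, then both error probabilities of the test that rejects when $\ell_N(\bp) \ge c_N$ tend to zero.
\end{thm}

\section{Change-point detection}

The observations $X_t^n$, $1 \le n \le N$, $1 \le t \le T$, are independent. They are either all ${\rm N}(\mu_t^n,1)$ or all Poisson$(\mu_t^n)$. The change-points $\tau_1<\cdots<\tau_J$ of $\bmu=(\mu_t^n)$ are the times $t$ at which $\mu_t^n \ne \mu_{t+1}^n$ for some $n$. Put $\tau_0=0$ and $\tau_{J+1}=T$.

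For $s<t<u$, let $Y_1$ and $Y_2$ be the sums of the $n$th sequence over $(s,t]$ and $(t,u]$. For normal data define the one-sided p-value
$$q = \Phi \bigg( \frac{Y_1/(t-s)-Y_2/(u-t)}{\sqrt{(t-s)^{-1}+(u-t)^{-1}}} \bigg).$$
For Poisson data let $G$ be the Binomial$(Y_1+Y_2,\frac{t-s}{u-s})$ distribution function, and draw $q$ uniformly from $(G(Y_1-1),G(Y_1))$, independently for each sequence. In both models the two-sided p-value is
$$p_{stu}^n = 2\min(q,1-q).$$
It is uniform if the mean of the sequence is constant on $(s,u]$. Write $\bp_{stu}=(p_{stu}^1,\ldots,p_{stu}^N)$.

Take positive integers $h_1<h_2<\cdots$ and $d_i \le h_i$, and let $i_T=\max\{i: h_i+d_i \le T\}$. Let $\cA_i$ consist of the triples
$$(s,t,u) = (\max(0,t-h_i),\ t,\ \min(t+h_i,T)),$$
where $t$ is a multiple of $d_i$ and $0<t<T$. The sparse likelihood algorithm of \cite{HHCC} reports at least one change-point exactly when
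\begin{equation} \label{test}
\ell_N(\bp_{stu}) \ge c_T+\log \big( \tfrac{T}{4}(\tfrac{1}{t-s}+\tfrac{1}{u-t}) \big)
\end{equation}
for some $i \le i_T$ and $(s,t,u) \in \cA_i$. Its later steps locate the change-points and do not affect this decision.

\section{Optimal detection}

Throughout this section $V$ is a positive integer and
\begin{equation} \label{zeta}
\log T \sim N^{\zeta} \quad \text{for some } 0<\zeta<1.
\end{equation}
The parameters of the algorithm satisfy
\begin{gather}
h_{i+1}/h_i \to 1 \quad \text{and} \quad d_i/h_i \to 0 \quad \text{as } i \to \infty, \label{grid} \\
c_T=o(\log T), \qquad c_T-\log \sum_{i=1}^{i_T} \tfrac{h_i}{d_i} \to \infty, \label{crit} \\
\lambda_1>0 \text{ fixed}, \qquad \lambda_2=\sqrt{\tfrac{\log T}{\log\log T}}. \label{lam}
\end{gather}
The null hypothesis $H_0$ is that $J=0$. The alternative $H_1$ is that for some $j$,
$$\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j) \ge h$$
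and at least $V$ sequences have a change of size $\Delta$ or more at $\tau_j$. The size of a change is defined below for each model. The risk of a test is
$$\cR = \sup_{\bmu \in H_0} P_{\bmu}(\text{Type I error})+\sup_{\bmu \in H_1} P_{\bmu}(\text{Type II error}).$$

\subsection{Normal model}

The size of a change is $|\mu_{\tau_j+1}^n-\mu_{\tau_j}^n|$. Either $\Delta=T^{-\eta}$ for some $0<\eta<\frac12$, or $\Delta>0$ is fixed, in which case we set $\eta=0$.

\begin{thm} \label{thm2}
Assume {\rm (\ref{zeta})} and fix $0<\epsilon<1$. In the normal model, every sequence of tests has $\liminf \cR \ge 1$ in each of the following regimes.

\smallskip
{\rm (a)} $V=o(\frac{\log T}{\log N})$ and $h=4(1-\epsilon)(1-2\eta)\frac{\log T}{\Delta^2 V}$.

\smallskip
{\rm (b)} $V \sim N^{1-\beta}$ with $\frac{1-\zeta}{2}<\beta<1-\zeta$, and $h=4(1-\epsilon)\rho_Z(\beta,\zeta)\frac{\log N}{\Delta^2}$.
\end{thm}

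\begin{thm} \label{thm3}
Assume {\rm (\ref{zeta})--(\ref{lam})} and fix $\epsilon>0$. In the normal model, the sparse likelihood algorithm has $\cR \to 0$ in both regimes of Theorem \ref{thm2} when $1-\epsilon$ is replaced by $1+\epsilon$.
\end{thm}

\subsection{Poisson model}

Fix $\mu_0>0$ and $\Delta>0$, and set $\eta=0$. Under both hypotheses all means are at least $\mu_0$. The size of a change is $|\log(\mu_{\tau_j+1}^n/\mu_{\tau_j}^n)|$. For $r>1$ let
\begin{gather*}
I_r=r\log\tfrac{2r}{r+1}+\log\tfrac{2}{r+1}, \qquad g_r(\omega)=\big(\tfrac{1+r^{\omega}}{2}\big)^{1/\omega}, \\
\rho_r(\beta,\zeta)=\max_{\frac{1-\zeta}{\beta}<\omega \le 2} \frac{\beta-(1-\zeta)/\omega}{2g_r(\omega)-1-r}.
\end{gather*}

\begin{thm} \label{thm4}
Assume {\rm (\ref{zeta})}, fix $0<\epsilon<1$ and let $r=e^{\Delta}$. In the Poisson model, every sequence of tests has $\liminf \cR \ge 1$ in each of the following regimes.

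\smallskip
{\rm (a)} $V=o(\frac{\log T}{\log N})$ and $h=(1-\epsilon)\frac{\log T}{I_r \mu_0 V}$.

\smallskip
{\rm (b)} $V \sim N^{1-\beta}$ with $\frac{1-\zeta}{2}<\beta<1-\zeta$, and $h=(1-\epsilon)\rho_r(\beta,\zeta)\frac{\log N}{\mu_0}$.
\end{thm}

\begin{thm} \label{thm5}
Assume {\rm (\ref{zeta})--(\ref{lam})} and fix $\epsilon>0$ and $1<r<e^{\Delta}$. In the Poisson model, the sparse likelihood algorithm has $\cR \to 0$ in both regimes of Theorem \ref{thm4} when $1-\epsilon$ is replaced by $1+\epsilon$.
\end{thm}

Theorems \ref{thm2} and \ref{thm4} are stated in \cite{HHCC} with the weaker conclusion that $\cR$ does not tend to zero.

\subsection{A common form of the constants}

Define
$$\psi(\omega) = \begin{cases}
\omega(\omega-1)/4 & \text{(normal)}, \\
\omega[2g_r(\omega)-1-r] & \text{(Poisson)}.
\end{cases}$$
Then $\psi(1)=0$, and $\psi>0$ on $(1,2]$ because power means increase with their order. In the Poisson model, writing $m=g_r(\omega)$ and differentiating $\omega\log m=\log\frac{1+r^\omega}{2}$ gives
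\begin{equation} \label{deriv}
\psi'(\omega)=2m-1-r-2m\log m+r^{\omega}m^{1-\omega}\log r.
\end{equation}
Thus $\psi'(1)$ is $\frac14$ in the normal model and $I_r$ in the Poisson model.

For $0 \le \zeta<1$ and $\frac{1-\zeta}{2}<\beta<1-\zeta$ let
$$\rho=\max_{1<\omega \le 2} \frac{\beta\omega-(1-\zeta)}{\psi(\omega)}.$$
The ratio is negative near 1 and positive at 2, so the maximum exists and is positive. In the Poisson model $\rho=\rho_r(\beta,\zeta)$ by definition. In the normal model the ratio is $4(\frac{1-\zeta}{\omega}-\frac{1-\zeta-\beta}{\omega-1})$. It increases until $1-\omega^{-1}=\sqrt{1-\beta/(1-\zeta)}$ and then decreases. Evaluating it at the smaller of this point and 2 gives $\rho=4\rho_Z(\beta,\zeta)$.

We use $\rho$ only through the function
$$F(\omega)=\kappa\psi(\omega)-\beta\omega+1-\zeta,$$
where $\kappa>0$ is a constant. By the definition of $\rho$, and since $F(1)>0$,
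\begin{equation} \label{dich}
\begin{split}
\kappa<\rho &\ \Longrightarrow\ F(\omega)<0 \text{ for some } \omega \in (1,2], \\
\kappa>\rho &\ \Longrightarrow\ F(\omega)>0 \text{ for all } \omega \in [1,2].
\end{split}
\end{equation}

In Theorems \ref{thm2}--\ref{thm5} we have $h \to \infty$ and $\log(T/h) \sim (1-2\eta)\log T$. If $v \sim h\Delta^2$ in the normal model, or $v \sim h\mu_0$ in the Poisson model, then
\begin{align}
Vv\psi'(1) &\sim (1 \pm \epsilon)\log(T/h), \quad v/\log N \to \infty && \text{in regime (a)}, \label{rega} \\
v &\sim \kappa\log N, \quad \kappa=(1 \pm \epsilon)\rho && \text{in regime (b)}. \label{regb}
\end{align}
The minus sign belongs to the lower bounds and the plus sign to the upper bounds.

\appendix

\section{Proof of Theorem \ref{thm1}}

The three lemmas of this appendix serve all the theorems. Lemma \ref{lem1} gives the change of measure. Lemmas \ref{lem2} and \ref{lem3} bound $Ee^{-\ell_N(p)}$ for an arbitrary sequence and for a sequence with signal. We prove them after deducing Theorem \ref{thm1}.

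For $v>0$, let $P_{a,b}$ be the law under which $Y_1$ and $Y_2$ are independent with means $va$ and $vb$. They are normal with variance $v$, or Poisson, according to the model. Let $S=Y_1+Y_2$, and let $q$ be the one-sided p-value for two windows of equal length. Thus $q=\Phi((Y_1-Y_2)/\sqrt{2v})$ in the normal model, and $q$ is the randomized Binomial$(S,\frac12)$ p-value in the Poisson model.

Fix $\omega \in [1,2]$ and define three laws as follows, with $m=g_r(\omega)$.
$$\begin{array}{l|ccc}
 & P_0 & P_1 & Q \\ \hline
\text{normal} & P_{0,0} & P_{-1/2,\,1/2} & P_{-\omega/2,\,\omega/2} \\
\text{Poisson} & P_{m,m} & P_{1,r} & P_{m^{1-\omega},\,r^{\omega}m^{1-\omega}}
\end{array}$$
Their expectations are $E_0$, $E_1$ and $E_Q$. Let $L=dP_1/dP_0$, and let $q_1$ have the law of $q$ under $P_1$. The law of $q_1$ does not depend on $\omega$.

\begin{lem} \label{lem1}
{\rm (a)} $dQ/dP_0=L^{\omega}e^{-v\psi(\omega)}$. In particular $E_0L^{\omega}=e^{v\psi(\omega)}$.

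{\rm (b)} $v^{-1}\log L \to \psi'(\omega)$ in $Q$-probability as $v \to \infty$.

{\rm (c)} $q \le L^{-\omega}e^{v\psi(\omega)}$ almost surely.
\end{lem}

In the next two lemmas $\lambda_1 \ge 0$ is fixed and $\lambda_2=N^{\zeta/2+o(1)}$ for some $0 \le \zeta<1$, so that $B=N^{(\zeta-1)/2+o(1)}$. This covers both a fixed $\lambda_2$ and the choice (\ref{lam}). The bounds are uniform over the laws of $p$ allowed.

\begin{lem} \label{lem2}
If $p \preceq {\rm Uniform}(0,1)$, then $Ee^{-\ell_N(p)} \le 1+O\big(\frac{\log N+\lambda_2^2}{N}\big)$.
\end{lem}

\begin{lem} \label{lem3}
Let $\frac{1-\zeta}{2}<\beta<1-\zeta$ and $v \sim \kappa\log N$ with $\kappa>\rho$. There is $\delta>0$ such that for large $N$, if $p \preceq 2q_1$ then
$$Ee^{-\ell_N(p)} \le 1-N^{\beta+\zeta-1+\delta}.$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm1}]
The Type I error probability tends to zero by (\ref{markov}). Take the normal model with $\zeta=0$ and $v=4\nu\log N$, so that $\kappa=4\nu>\rho$. Under $H_1$, each $p^n$ has the law of $q_1$ with probability $N^{-\beta}$ and is uniform otherwise. By Markov's inequality and Lemmas \ref{lem2} and \ref{lem3},
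\[ P(\ell_N(\bp)<c_N) \le e^{c_N}\big[1+O(\tfrac{\log N}{N})-N^{\delta-1}\big]^N \to 0. \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
The two parameters of $Q$ have the same sum as those of $P_0$. In the Poisson model this is the identity $(1+r^{\omega})m^{1-\omega}=2m$. Hence $S$ has the same law under $Q$ and $P_0$. The likelihood ratios are
$$\begin{array}{lll}
L=e^{(Y_2-Y_1)/2-v/4}, & dQ/dP_0=e^{\omega(Y_2-Y_1)/2-v\omega^2/4} & \text{(normal)}, \\[3pt]
L=m^{-S}r^{Y_2}e^{v(2m-1-r)}, & dQ/dP_0=(m^{-S}r^{Y_2})^{\omega} & \text{(Poisson)}.
\end{array}$$
This gives (a). It also shows, using (\ref{deriv}) in the Poisson model, that under $Q$ the variable $\log L$ has mean $v\psi'(\omega)$ and variance $O(v)$. Chebyshev's inequality gives (b).

For (c), write $dQ/dP_0=\varphi(Y_1,S)$, which decreases in $Y_1$ for fixed $S$. Since $S$ has the same law under both measures, $E_0[\varphi(Y_1,S) \mid S]=1$. Therefore
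$$\varphi(y,S)\,P_0(Y_1 \le y \mid S) \le 1$$
for every possible value $y$ of $Y_1$. When $y$ is the observed value, the conditional probability is at least $q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
By (\ref{score}), $e^{-\ell_N(p)} \le (C+B/\sqrt{p})^{-1}$, which increases in $p$. Substituting $p=x^2$ in the integral against the uniform law,
$$Ee^{-\ell_N(p)} \le \int_0^1 \frac{2x^2\,dx}{Cx+B}=\frac{C-2B}{C^2}+\frac{2B^2}{C^3}\log\Big(1+\frac{C}{B}\Big).$$
The first term is at most $1+2A$, because $C-2B-C^2 \le 1-C-2B=A/2$. The second is $O(B^2\log N)=O(\lambda_2^2/N)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
We have $e^{-\ell_N(p)} \le C^{-1}(1+B/\sqrt{p})^{-1}$, and $(1+z/\sqrt2)^{-1} \le 1-\frac13\min(1,z)$ for $z \ge 0$. Since $p \preceq 2q_1$ and $C \le 1$,
\begin{equation} \label{D}
Ee^{-\ell_N(p)} \le C^{-1}-\tfrac13 D, \quad \text{where } D=E_1\min(1,B/\sqrt{q}).
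\end{equation}

Let $\omega$ minimize $F$ on $[1,2]$. The minimum $f=F(\omega)$ is positive by (\ref{dich}). Moving from $\omega$ towards either endpoint cannot decrease $F$, so
\begin{equation} \label{foc}
(1-\omega)F'(\omega) \ge 0 \quad \text{and} \quad (2-\omega)F'(\omega) \ge 0.
\end{equation}
For this $\omega$ put
$$W=N^{-\beta}L, \qquad M=N^{-\beta\omega}e^{v\psi(\omega)}=N^{\zeta-1+f+o(1)}.$$
Parts (a) and (c) of Lemma \ref{lem1} say that $dP_0/dQ=MW^{-\omega}$ and $q \le MW^{-\omega}$. Hence
$$N^{-\beta}D=E_0[W\min(1,B/\sqrt{q})] \ge E_Q\min\big(MW^{1-\omega},\ B\sqrt{M}\,W^{1-\omega/2}\big).$$
By part (b), $\log W/\log N \to F'(\omega)$ in $Q$-probability. So by (\ref{foc}), with $Q$-probability tending to one, both $W^{1-\omega}$ and $W^{1-\omega/2}$ exceed $N^{-f/8}$. Since $B\sqrt{M}=N^{\zeta-1+f/2+o(1)}$, we obtain
$$D \ge N^{\beta+\zeta-1+3f/8+o(1)}.$$
Finally $C^{-1}-1=O(A+B)=o(N^{\beta+\zeta-1})$, because $\beta>\frac{1-\zeta}{2}$. The lemma follows from (\ref{D}) with $\delta=f/4$.
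\end{proof}

\section{Proof of Theorems \ref{thm2} and \ref{thm4}}

We need the following form of the von Bahr--Esseen inequality \cite{BE65}.

\begin{lem} \label{lem4}
Let $1<\omega \le 2$ and $a \ge 0$. Let $U$ and $R$ be independent with finite moments of order $\omega$, where $R \ge 0$ and $ER=1$. Then
$$E|U+a(R-1)|^{\omega} \le E|U|^{\omega}+4a^{\omega}ER^{\omega}.$$
\end{lem}

\begin{proof}
The function $\chi(x)={\rm sgn}(x)|x|^{\omega-1}$ satisfies $|\chi(x+z)-\chi(x)| \le 2|z|^{\omega-1}$. Integrating in $z$ gives
$$|x+y|^{\omega} \le |x|^{\omega}+\omega\chi(x)y+2|y|^{\omega}.$$
Take $x=U$ and $y=a(R-1)$. The middle term has mean zero, and $E|R-1|^{\omega} \le ER^{\omega}+1 \le 2ER^{\omega}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm4}]
Let $H=\lceil h \rceil$, and take $K=\lfloor T/(2H) \rfloor$ disjoint blocks of $2H$ consecutive times. Then $\log K \sim \log(T/h)$. Fix $\omega \in (1,2]$, to be chosen below.

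In the null configuration all means equal 0 (normal) or $g_r(\omega)\mu_0$ (Poisson). Let $E$ denote expectation under it. To \emph{plant} a change in a given sequence and block, replace the means on the two halves of the block by $-\Delta/2$ and $\Delta/2$ (normal), or by $\mu_0$ and $r\mu_0$ (Poisson). Under the null, the likelihood ratio of one planted change has the law of $L$ under $P_0$, with $v=H\Delta^2$ or $v=H\mu_0$.

Choose a block uniformly at random. In regime (a), plant a change there in each of the first $V$ sequences. In regime (b), plant one in each sequence independently with probability $2N^{-\beta}$. The resulting $\bmu$ lies in $H_1$ with probability tending to one.

The likelihood ratio of this mixture is $\bar R=K^{-1}\sum_{k=1}^K R_k$, where $R_k$ is the likelihood ratio given that block $k$ was chosen. Every test has $\cR \ge 1-E|\bar R-1|-o(1)$. Under the null the $R_k$ are i.i.d.\ with mean one. Adding them one at a time in Lemma \ref{lem4} gives
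\begin{equation} \label{avg}
(E|\bar R-1|)^{\omega} \le E|\bar R-1|^{\omega} \le 4K^{1-\omega}ER_1^{\omega}.
\end{equation}
It remains to choose $\omega$ so that the right side tends to zero.

\medskip
(a) By Lemma \ref{lem1}(a) and (\ref{rega}),
$$\log ER_1^{\omega}=Vv\psi(\omega) \sim (1-\epsilon)\frac{\psi(\omega)}{\psi'(1)}\log K.$$
Since $\psi(1)=0$, the coefficient of $\log K$ is less than $\omega-1$ when $\omega$ is close enough to 1. For such $\omega$, (\ref{avg}) tends to zero.

\medskip
(b) By (\ref{regb}) and (\ref{dich}) we can choose $\omega$ with $F(\omega)<0$. Lemma \ref{lem4} with $U=1$ and Lemma \ref{lem1}(a) give
\begin{align*}
\log ER_1^{\omega} &= N\log E_0\big[(1+2N^{-\beta}(L-1))^{\omega}\big] \\
&\le 16N^{1-\beta\omega}e^{v\psi(\omega)}=N^{\zeta+F(\omega)+o(1)}=o(\log K).
\end{align*}
Again (\ref{avg}) tends to zero.
\end{proof}

\section{Proof of Theorems \ref{thm3} and \ref{thm5}}

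The last lemma makes the bounds uniform over $H_1$. Call $(a,b)$ \emph{separated} if $|b-a| \ge 1$ in the normal model, or if $\min(a,b) \ge 1$ and $|\log(b/a)| \ge \log r$ in the Poisson model.

\begin{lem} \label{lem5}
Under any $P_{a,b}$, the p-value $p=2\min(q,1-q)$ satisfies $p \preceq {\rm Uniform}(0,1)$. If $(a,b)$ is separated, then also $p \preceq 2q_1$.
\end{lem}

\begin{proof}
By symmetry assume $a \le b$. Since $p \le 2q$, the second claim follows if $q \preceq q_1$. In the normal model both claims hold because $(Y_2-Y_1)/\sqrt{2v}$ is ${\rm N}((b-a)\sqrt{v/2},1)$.

In the Poisson model condition on $S$, so that $Y_2$ is Binomial$(S,\theta)$ with $\theta=b/(a+b)$. We use the Neyman--Pearson lemma: a test of size $\alpha$ that rejects for large values of the likelihood ratio is most powerful at level $\alpha$. The event $\{p \le \alpha\}$ is a test of $\theta=\frac12$ of size $\alpha$ that rejects for large values of $z=|Y_2-S/2|$. The likelihood ratio of $z$ is proportional to $\cosh(z\log(b/a))$, which is nondecreasing in $z$. So the power is at least $\alpha$, which is the first claim.

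The event $\{q \le \alpha\}$ is the most powerful test of size $\alpha$ against $\theta>\frac12$. Its power is nondecreasing in $\theta$, since it rejects for large $Y_2$. Its power is also nondecreasing in $S$, since a competing test may ignore one trial. For separated $(a,b)$ we have $\theta \ge r/(1+r)$, and $S$ is Poisson with mean at least $v(1+r)$. Hence $P_{a,b}(q \le \alpha) \ge P_{1,r}(q \le \alpha)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm3} and \ref{thm5}]
The set $\cA_i$ has at most $T/d_i$ elements, and on it the threshold in (\ref{test}) is at least $c_T+\log\frac{T}{2h_i}$. By (\ref{markov}) and (\ref{crit}), the Type I error probability is at most $2e^{-c_T}\sum_{i \le i_T}h_i/d_i \to 0$.

Now let $\bmu \in H_1$, let $\tau_j$ be a change-point as in the definition of $H_1$, and let $\Gamma$ be a set of $V$ sequences with changes of size at least $\Delta$ there. All estimates below are uniform in $\bmu$.

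Let $i$ be the largest index with $h_i+d_i \le h$. Then $i \le i_T$, and (\ref{grid}) gives $h_i \sim h$ and $d_i/h_i \to 0$. Put $t=d_i\lfloor \tau_j/d_i \rfloor$. The triple $(t-h_i,t,t+h_i)$ belongs to $\cA_i$ and lies in $[\tau_{j-1},\tau_{j+1}]$. Let $\bp=(p^1,\ldots,p^N)$ be its p-values, which are independent. It suffices to show that, with probability tending to one,
\begin{equation} \label{goal}
\ell_N(\bp) \ge c_T+\log\tfrac{T}{2h_i}=(1+o(1))\log(T/h).
\end{equation}

The average means of sequence $n$ on the two windows are
$$\mu_{\tau_j}^n \quad \text{and} \quad x\mu_{\tau_j}^n+(1-x)\mu_{\tau_j+1}^n, \qquad \text{where } 0 \le x=\tfrac{\tau_j-t}{h_i}<\tfrac{d_i}{h_i}.$$
In the normal model multiply the window sums by $\Delta'=(1-d_i/h_i)\Delta$ and put $v=h_i(\Delta')^2$. In the Poisson model put $v=h_i\mu_0$. Then (\ref{rega}) or (\ref{regb}) holds, and each $p^n$ is the two-sided p-value under some $P_{a,b}$. For $n \in \Gamma$ and large $N$ the pair $(a,b)$ is separated. In the normal model this is because $(1-x)\Delta \ge \Delta'$. In the Poisson model it is because $a,b \ge 1$, and $b/a$ is at least $(1-x)e^{\Delta} \ge r$ or at most $x+e^{-\Delta} \le 1/r$. By Lemma \ref{lem5},
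$$p^n \preceq {\rm Uniform}(0,1) \text{ for all } n, \qquad p^n \preceq 2q_1 \text{ for } n \in \Gamma.$$
In particular, Lemma \ref{lem2}, (\ref{zeta}) and (\ref{lam}) give
\begin{equation} \label{noise}
E_{\bmu}\exp\Big(-\sum_{n \notin \Gamma}\ell_N(p^n)\Big) \le e^{O(\log N+\lambda_2^2)}=T^{o(1)}.
\end{equation}

\medskip
(a) Choose $\delta>0$ with $(1-3\delta)(1+\epsilon)-\delta>1$. The function $p^{\delta}(2-\log p)^2$ is bounded on $(0,1]$ and $\lambda_1>0$. So for large $N$ the middle term of (\ref{score}) gives
$$\ell_N(p) \ge (1-\delta)\log(1/p)-\log N \quad \text{for all } 0<p \le 1.$$
Apply Lemma \ref{lem1} with $\omega=1$, for which $Q=P_1$. Parts (b) and (c) show that $2q_1 \le e^{-(1-\delta)v\psi'(1)}$ with probability tending to one. Since $v/\log N \to \infty$, uniformly over $n \in \Gamma$,
$$P_{\bmu}\big(\ell_N(p^n)<(1-2\delta)v\psi'(1)\big) \to 0.$$
By Markov's inequality, with probability tending to one at most $\delta V$ of these $V$ events occur. Every score is at least $\log C \ge -1$, so in that case (\ref{rega}) gives, for large $N$,
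\begin{align*}
\sum_{n \in \Gamma}\ell_N(p^n) &\ge (1-\delta)(1-2\delta)Vv\psi'(1)-V \\
&\ge (1-3\delta)(1+\epsilon)\log(T/h).
\end{align*}
By (\ref{noise}) and Markov's inequality, the other scores sum to at least $-\delta\log(T/h)$ with probability tending to one. This proves (\ref{goal}).

\medskip
(b) By Markov's inequality, (\ref{noise}) and Lemma \ref{lem3}, there is $\delta>0$ such that
$$P_{\bmu}(\ell_N(\bp)<2\log T) \le T^{2+o(1)}\exp(-VN^{\beta+\zeta-1+\delta}).$$
This tends to zero because $V \sim N^{1-\beta}$ and $\log T \sim N^{\zeta}$. Hence (\ref{goal}) holds with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE65} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1 \le r \le 2$. {\it Ann. Math. Statist.} {\bf 36} (1965), 299--303.

\bibitem{CW14} T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Trans. Inform. Theory} {\bf 60} (2014), 2217--2232.

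\bibitem{CC17} H. P. Chan and H. Chen. Multi-sequence segmentation via score and higher-criticism tests. arXiv:1706.07586, 2017.

\bibitem{CW15} H. P. Chan and G. Walther. Optimal detection of multi-sample aligned sparse signals. {\it Ann. Statist.} {\bf 43} (2015), 1865--1895.

\bibitem{Che52} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. {\it Ann. Math. Statist.} {\bf 23} (1952), 493--507.

\bibitem{DJ04} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} {\bf 32} (2004), 962--994.

\bibitem{DS01} L. D\"umbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. {\it Ann. Statist.} {\bf 29} (2001), 124--152.

\bibitem{DW08} L. D\"umbgen and G. Walther. Multiscale inference about a density. {\it Ann. Statist.} {\bf 36} (2008), 1758--1785.

\bibitem{EH19} F. Enikeeva and Z. Harchaoui. High-dimensional change-point detection under sparse alternatives. {\it Ann. Statist.} {\bf 47} (2019), 2051--2079.

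\bibitem{HHCC} S. Hu, J. Huang, H. Chen and H. P. Chan. Likelihood scores for sparse signal and change-point detection. arXiv:2105.07137, 2021.

\bibitem{Ing97} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} {\bf 6} (1997), 47--69.

\bibitem{Kot21} S. Kotekal. Statistical limits of sparse mixture detection. arXiv:2104.02507, 2021.

\bibitem{LGS21} H. Liu, C. Gao and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. {\it Ann. Statist.} {\bf 49} (2021), 1081--1112.

\bibitem{TH18} M. Tomamichel and M. Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. arXiv:1511.04874, 2015.

\end{thebibliography}

\end{document}
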